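# Online Speed Scaling with a Solar Cell: The Competitive Ratio up to an Exponentially Small Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor that draws power $s^\alpha$ at speed $s$ must finish jobs that arrive online with deadlines. Its battery is unbounded, starts empty, and is charged at a constant rate. Bansal, Chan and Pruhs showed that $4(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$ times the optimal offline recharge rate suffices. Let $c^*(\alpha)$ be the best ratio of a deterministic algorithm that knows its own recharge rate, on inputs with real data, and let
$$\Gamma=\min_{L>0}\frac{e^{(\alpha-1)L}-1}{(\alpha-1)L^\alpha}\sim\frac{e^{\alpha-1}}{\alpha}.$$
We prove that $\Gamma<c^*(\alpha)<\Gamma+1.85$ for every $\alpha>1$, and that $c^*(\alpha)=\Gamma+2^{-\Theta(\alpha)}$ as $\alpha\to\infty$. For $\alpha=3$ the upper bound drops from about 271 to 3.56, against a lower bound of 2.81. We also give an algorithm that is not told its recharge rate and has the asymptotically optimal ratio $(1+o(1))e^{\alpha-1}/\alpha$.

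## 1 Introduction

A processor uses less energy per unit of work when it runs slowly. Yao, Demers and Shenker [11] turned this observation into a scheduling problem: choose speeds so that all jobs meet their deadlines and the total energy is small. For a device that lives on harvested energy, the total is only part of the difficulty, because energy cannot be spent before it has been collected. Running a job early and slowly saves energy, but it may leave the battery empty when an urgent job arrives.

Bansal, Chan and Pruhs [3] modeled this with a battery charged at a constant rate, and asked for the least rate at which all deadlines can be met. The competitive ratio then measures how much larger a solar cell must be when the jobs are not known in advance. We determine this ratio up to an additive term that is below 1.85 for every power exponent $\alpha$ and decays exponentially in $\alpha$.

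### 1.1 Related Results

For total energy, the offline algorithm YDS is optimal [11]. Bansal, Kimbrel and Pruhs [4] showed that the online algorithm OA is $\alpha^\alpha$-competitive. They also introduced BKP, which is $2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$-competitive for energy and $e$-competitive for maximum speed. Bansal, Chan, Katz and Pruhs [2] gave the algorithm qOA, whose ratio is about 6.7 for $\alpha=3$, and proved a lower bound of $e^{\alpha-1}/\alpha$.

For the recharge rate, [3] gives a convex program and its optimality conditions. It also shows that YDS is a 2-approximation and that BKP is $4(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$-competitive. Barcelo, Kling, Nugent and Pruhs [5] later gave a combinatorial offline algorithm for well-separated discrete speeds. We know of no improvement to the online bound of [3], and of no published lower bound for this objective.

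### 1.2 Our Results

Define
$$\Gamma_L=\frac{e^{(\alpha-1)L}-1}{(\alpha-1)L^\alpha},\qquad \Gamma=\min_{L>0}\Gamma_L .$$
Let $c^*(\alpha)$ be the infimum of the competitive ratios of deterministic algorithms that know their own recharge rate. Our main result (Theorems 2 and 3) is that $\Gamma<c^*(\alpha)\le\Gamma+e^2/4$ for all $\alpha>1$, and that, as $\alpha\to\infty$,
$$\Gamma+\Omega(11^{-\alpha})\;\le\; c^*(\alpha)\;\le\;\Gamma+O\big((5/6)^\alpha\big).$$

| | Upper bound of [3] | New upper bound | New lower bound |
|---|---|---|---|
| $\alpha=2$ | 118.2 | 2.29 | 1.54 |
| $\alpha=3$ | 271.2 | 3.56 | 2.81 |
| $\alpha\to\infty$ | $(4+o(1))e^{\alpha+1}$ | $\Gamma+O((5/6)^\alpha)$ | $\Gamma+\Omega(11^{-\alpha})$ |

Section 3 gives the algorithm. It divides each job into *low* work, which the solar cell could sustain directly, and *high* work, which needs stored energy. Only high work pays the factor $\Gamma$. This replaces the factor 2 that [3] loses in passing through YDS by an additive constant. To make the additive term vanish, we postpone part of the low work and show that whenever this work becomes urgent, the offline schedule has had to spend energy too.

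Section 4 gives the lower bound. The adversary can turn each unit of spare offline energy into $\Gamma$ units of online consumption. An online algorithm must therefore hold a reserve, and the reserve keeps it from running long jobs efficiently.

The definition of competitiveness in [3] gives the algorithm a fixed recharge rate, but BKP does not use its value. Section 5 shows that the leading term of our bound does not depend on this knowledge. There we obtain ratio $(1+o(1))e^{\alpha-1}/\alpha$, and ratio below $3e^\alpha$ for every $\alpha>1$, without knowing the rate.

Several ingredients have precedents.

- Spreading work with density $1/x$ over a range of fixed ratio underlies BKP [4]. We spread over speeds instead of times. A related spreading over a logarithmic range of levels appears in [6].
- Our levels come from the decomposition behind YDS, which is a case of Fujishige's lexicographically optimal base [7]. Compare the water levels of [8].
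- Waiting until a threshold speed becomes necessary is the procrastination idea of Irani, Shukla and Gupta [9].
- The martingale in Section 4 can end at a fixed fraction of its maximum, as in the Azéma–Yor construction [1].

### 1.3 Formal Problem Statement

An instance is a finite set of jobs. Job $j$ has size $w_j>0$ and *window* $[r_j,d_j)$, where $r_j\ge0$, and is revealed at time $r_j$. Preemption is allowed. We permit real data, whereas [3] takes the data to be integers. The upper bounds cover both cases, and the lower bounds are proved for real data.

A schedule with speed $s(\cdot)$ has used energy $E(t)=\int_0^t s^\alpha$ by time $t$. It is *feasible with rate $R$* if it completes each job within its window and $E(t)\le Rt$ for all $t$. Its battery holds $Rt-E(t)$. Let $R^*$ be the least feasible rate of the instance. As in [3], an online algorithm is *$c$-competitive* if, given rate $R$, it produces a feasible schedule whenever $R^*\le R/c$. All online algorithms in this paper are deterministic.

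## 2 Preliminaries

A *region* is a finite union of bounded intervals of the form $[a,z)$. For a job set $J$ and a region $U$, let $w_J(U)$ be the total size of the jobs of $J$ whose windows lie in $U$. We write $|U|$ for Lebesgue measure and $x_+=\max(x,0)$. We use the standard fact that earliest deadline first (EDF), run at speed $s(\cdot)$ whenever work is pending, meets all deadlines if $\int_a^z s\ge w_J([a,z))$ for all $a<z$.

**The YDS schedule.** Let $y_J$ be the speed of the minimum energy schedule of $J$, taken as a right-continuous step function. In this schedule each job runs at a single speed, which is the minimum of $y_J$ over its window [11, 3]. Hence the jobs run in $\{y_J>\lambda\}$ are exactly those whose windows lie in that region. Since $w_J(U)\le\int_Uy_J$ for every region $U$, we get for $\lambda\ge0$
$$X_J(\lambda):=\max_U\big(w_J(U)-\lambda|U|\big)=\int (y_J-\lambda)_+ , \tag{1}$$
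and the maximum is attained at $U=\{y_J>\lambda\}$.

**Levels.** For $j\notin A$, put $\Delta_j(A,\lambda)=X_{A\cup\{j\}}(\lambda)-X_A(\lambda)$.

**Lemma 1.** *$\Delta_j(A,\lambda)$ is nondecreasing in $A$ and nonincreasing in $\lambda$.*

*Proof.* Let $A\subseteq B$, $j\notin B$ and $\lambda\ge\lambda'$. For regions $U,V$, checking one job at a time gives
$$w_{A\cup\{j\}}(U)+w_B(V)\le w_{B\cup\{j\}}(U\cup V)+w_A(U\cap V).$$
Also $\lambda|U|+\lambda'|V|\ge\lambda'|U\cup V|+\lambda|U\cap V|$. Subtracting and maximizing over $U,V$ yields $X_{A\cup\{j\}}(\lambda)+X_B(\lambda')\le X_{B\cup\{j\}}(\lambda')+X_A(\lambda)$. □

The function $\Delta_j(A,\cdot)$ is continuous, equals $w_j$ at 0, and eventually vanishes. It is therefore the tail of a measure of mass $w_j$ on $(0,\infty)$. Order the jobs by arrival, with ties in a fixed order, and define $\mu_j$ by
$$\mu_j(\lambda,\infty)=\Delta_j(\{\text{jobs before }j\},\lambda).$$
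We call $\mu_j(S)$ the work of $j$ with *level* in $S$. The measure $\mu_j$ is known when $j$ arrives.

**Lemma 2.** *(a) The jobs with windows in a region $U$ have at most $\lambda|U|$ work of level at most $\lambda$.*

*(b) For every prefix $J$ of the job order and every $b\ge0$,*
$$\sum_{j\in J}\int_{x>b}\alpha x^{\alpha-1}\,d\mu_j(x)=\int (y_J^\alpha-b^\alpha)_+ .$$

*Proof.* (a) Let $A$ be the set of these jobs. By Lemma 1 and telescoping, $\sum_{j\in A}\mu_j(\lambda,\infty)\ge X_A(\lambda)\ge w_A(U)-\lambda|U|$.

(b) Telescoping gives $\sum_{j\in J}\mu_j(\lambda,\infty)=X_J(\lambda)$. By (1), the measure $\sum_{j\in J}\mu_j$ has density $|\{y_J>x\}|$. Now integrate. □

The next lemma is essentially Lemma 3 of [3].

**Lemma 3.** *Let $J$ be feasible with rate $R$, with all its jobs released by time $t$. Let $\lambda>0$ and $H=\{y_J>\lambda\}$. Then $H\cap[t,\infty)=[t,z)$ for some $z\ge t$, and $\int_Hy_J^\alpha\le Rz$.*

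*Proof.* If $u\in H$ and $u\ge t$, the window of the job run at $u$ contains $[t,u]$ and lies in $H$. This gives the first claim.

Let $s$ be feasible with rate $R$. It runs each job whose window lies in $H$ at times when $y_J$ is at least that job's YDS speed. Thus $\int_Hy_J^{\alpha-1}s\ge\int_Hy_J^\alpha$. Hölder's inequality gives $\int_Hy_J^\alpha\le\int_Hs^\alpha\le Rz$. □

**Servers.** *Server $\lambda$* is a simulated machine that receives pieces of jobs at their release times. It runs EDF at speed $\lambda$ whenever it has unfinished work, and is then called *busy*. Our algorithms set their speed from the measure of the set of busy servers. We will use two elementary facts:
$$(h+|S|)^\alpha\le h^\alpha+\int_S\alpha\lambda^{\alpha-1}d\lambda\qquad\text{for } h\ge0,\ S\subseteq(h,\infty), \tag{2}$$
$$L^{-\alpha}\int_x^{e^Lx}\alpha\lambda^{\alpha-2}d\lambda=\Gamma_L\cdot\alpha x^{\alpha-1}. \tag{3}$$

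**The constant $\Gamma$.** Let
$$\varphi(x)=\ln x-\tfrac{\alpha}{\alpha-1}(1-x^{1-\alpha}).$$
We have $\varphi(1)=0$ and $x\varphi'(x)=1-\alpha x^{1-\alpha}$. So $\varphi$ has a unique zero $\rho_*>1$, is negative on $(1,\rho_*)$, and is positive afterwards. The derivative of $\Gamma_L$ has the sign of $\varphi(e^L)$, so the minimizer is $L_*=\ln\rho_*$.

Put $a=\alpha-1$. The inequality $e^a>1+a$ gives $\varphi(e)<0$, and $e^{-2a}>\frac{1-a}{1+a}$ gives $\varphi(e^2)>0$. Together with $\varphi(\rho_*)=0$, these show that
$$1<L_*<\min\Big\{2,\frac{\alpha}{\alpha-1}\Big\},\qquad \frac{e^{\alpha-1}}{\alpha}\le\frac1\alpha\Big(\frac{\rho_*}{L_*}\Big)^{\alpha-1}=\Gamma\le\Gamma_1<\frac{e^{\alpha-1}}{\alpha-1}. \tag{4}$$

## 3 An Online Algorithm

The algorithm has parameters $L\ge1$, $\theta\in[0,1/L]$ and $v\in(0,1]$. Set
$$p=(1-1/\alpha)v,\qquad q=\alpha v^{\alpha-1},\qquad\gamma=q(1-p).$$
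The tangent to $s^\alpha$ at $v$ gives
$$s^\alpha\ge q(s-p)\qquad(s\ge0), \tag{5}$$
and in particular $\gamma\le1$. Set also
$$\beta_0=e^{L-1},\qquad\beta_1=\beta_0e^{L\theta},\qquad s_0=\beta_0/L-\theta(1-p),\qquad s_1=\beta_1/L .$$
We will prove the ratio
$$c=s_0^\alpha+\max\Big\{\Gamma_L,\ \frac{s_1^\alpha-s_0^\alpha}{\gamma}\Big\}. \tag{6}$$
Choose the unit of work so that the algorithm's rate is $R=c$. It must then succeed whenever $R^*\le1$. Work is *low* if its level is at most 1, and *high* otherwise.

**The lazy machine.** Besides the servers, we simulate one machine $G$. At every time $t$ it maintains the invariant that, for all $z\ge t$, its pending work with deadline at most $z$ is at most $z-t$. A point $z>t$ is *tight* if equality holds, and $G$ is *urgent* if some point is tight.

When a job arrives, $G$ accepts as much of its low work as the invariant permits. The rest of the low work is *spilled*. The machine runs EDF. Its speed $g(t)$ is 1 when it is urgent, $p$ when it has work but is not urgent, and 0 otherwise.

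These speeds preserve the invariant, so $G$ meets its deadlines. A tight point $z$ is a job deadline. It stays tight until time $z$, and meanwhile $G$ runs only work with deadline at most $z$. If part of job $j$ is spilled, then some $z\ge d_j$ is tight at $r_j$. Hence $G$ is urgent throughout the window of every job with spilled work.

**The algorithm LAYER.** We simulate server $\lambda$ for each $\lambda>1$ and hand out copies of the work as follows.

1. All low work goes to every server $\lambda\in(1,\beta_0]$.
2. All spilled work also goes to every server $\lambda\in(\beta_0,\beta_1]$.
3. High work of level $x$ goes to every server $\lambda\in[x,e^Lx)$.

Whenever it has pending work, the real processor runs EDF at speed
$$s(t)=\Big(\frac1L-\theta\Big)+\theta g(t)+\frac1L\,\big|\{\lambda>1:\text{server }\lambda\text{ is busy at }t\}\big| . \tag{7}$$

We first check the deadlines, ignoring the battery.

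**Lemma 4.** *Every server meets its deadlines, and so does LAYER.*

*Proof.* Server $\lambda$ receives only work of level at most $\lambda$, and receives no work twice. By Lemma 2(a) it meets its deadlines.

Fix $[a,z)$. Let $W_{\rm lo}$, $W_{\rm sp}$ and $W_{\rm hi}$ be the low, spilled and high work of the jobs with windows in $[a,z)$. Integrate (7) over this interval. The first term gives at least $(1/L-\theta)W_{\rm lo}$, by Lemma 2(a). The second gives at least $\theta(W_{\rm lo}-W_{\rm sp})$.

The busy time of server $\lambda$ in $[a,z)$ is at least $1/\lambda$ times the work it receives from these jobs. Under the measure $d\lambda/(L\lambda)$, the three ranges of servers have masses $1-1/L$, $\theta$ and $1$. So the third term gives at least $(1-1/L)W_{\rm lo}+\theta W_{\rm sp}+W_{\rm hi}$. The three bounds sum to $W_{\rm lo}+W_{\rm hi}$. □

Now fix a time $t$. Let $J$ be the set of jobs released by $t$, and let $y=y_J$. Let $A\subseteq[0,t)$ be the set of times before $t$ at which $G$ is urgent, and put
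$$F=\int_0^\infty(y^\alpha-1)_+ .$$

**Lemma 5.** *LAYER satisfies $E(t)\le s_0^\alpha t+(s_1^\alpha-s_0^\alpha)|A|+\Gamma_LF$.*

*Proof.* Consider $u<t$. Let $i=1$ if $u\in A$ and $i=0$ otherwise. Let $S(u)$ be the set of servers $\lambda>\beta_i$ that are busy at $u$.

Every server in $S(u)$ is running high work. For $i=1$, these servers receive nothing else. For $i=0$, all spilled work released so far is past its deadline, and hence is finished by Lemma 4.

By (7), $s(u)\le s_i+|S(u)|/L$. Since $Ls_i\le\beta_i$, inequality (2) gives
$$s(u)^\alpha\le s_i^\alpha+L^{-\alpha}\int_{S(u)}\alpha\lambda^{\alpha-1}d\lambda .$$
The total time before $t$ for which $\lambda\in S(u)$ is at most $1/\lambda$ times the high work that server $\lambda$ receives from $J$. So the integral of the last term over $[0,t)$ is at most
$$\sum_{j\in J}\int_{x>1}L^{-\alpha}\int_x^{e^Lx}\alpha\lambda^{\alpha-2}\,d\lambda\,d\mu_j(x).$$
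This equals $\Gamma_LF$ by (3) and Lemma 2(b). □

The key step is that high work and urgent time draw on the same offline budget. The proof uses a nonincreasing price for energy, like the multipliers in the optimality conditions of [3].

**Lemma 6.** *If $R^*\le1$, then $F+\gamma|A|\le t$.*

*Proof.* For a region $V$, write $V^-=V\cap[0,t)$ and $V^+=V\cap[t,\infty)$. Let $\mathrm{low}(V)$ be the low work of the jobs of $J$ with windows in $V$. Let $H=\{y>1\}$. By Lemma 3, $H^+=[t,z_H)$ for some $z_H\ge t$.

Run $G$ on $J$ alone, which changes nothing up to time $t$. For each point $z$ that is tight at some time up to $t$, take the longest interval $[a,z)$ throughout which $G$ runs work with deadline at most $z$. Since $G$ uses EDF and never idles with pending work, all work run in this interval was released at or after $a$.

Let $U$ be the union of these finitely many intervals. Then $A\subseteq U^-$, and $U^+=[t,z_G)$ for some $z_G\ge t$. The speed of $G$ is at least $p$ on $U$, and is 1 on $A\cup U^+$. Therefore
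$$\mathrm{low}(U)\ge p|U^-|+(1-p)|A|+|U^+| . \tag{8}$$

Let $\sigma$ be the speed of a schedule for $J$ that is feasible with rate 1. Define $\pi=\alpha y^{\alpha-1}$ on $H$, $\pi=q$ on $U\setminus H$, and $\pi=0$ elsewhere. Note that $\pi\ge q$ on $U$.

As in Lemma 3, the jobs with windows in $H$ contribute at least $\alpha\int_Hy^\alpha$ to $\int\pi\sigma$. The other jobs with windows in $U$ have total size at least $\mathrm{low}(U)-\mathrm{low}(U\cap H)$. By Lemma 2(a),
$$\int\pi\sigma\ge\alpha\int_Hy^\alpha+q\big(\mathrm{low}(U)-|U\cap H|\big). \tag{9}$$

For an upper bound, put $\psi=v^{\alpha-1}\le1$ and $z=\max(z_G,z_H)$, so that $U^+\setminus H=[z_H,z)$. Young's inequality and (5) give
$$\pi\sigma\le\begin{cases}\sigma^\alpha+(\alpha-1)y^\alpha&\text{on }H,\\ \sigma^\alpha+qp&\text{on }U^-\setminus H,\\ \psi(\sigma^\alpha-1)+q&\text{on }U^+\setminus H.\end{cases}$$
Combining the battery constraints at $z_H$ and $z$ with weights $1-\psi$ and $\psi$ gives
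$$\int_0^{z_H}\sigma^\alpha+\psi\int_{z_H}^z(\sigma^\alpha-1)\le z_H .$$
Hence
$$\int\pi\sigma\le z_H+(\alpha-1)\int_Hy^\alpha+qp|U^-\setminus H|+q|U^+\setminus H| .$$
Comparing this with (9) and substituting (8), we obtain
$$z_H\ge\int_Hy^\alpha+\gamma\big(|A|-|U^-\cap H|\big).$$
Finally, $\int_Hy^\alpha=F+|H^-|+z_H-t$ and $\gamma|U^-\cap H|\le|H^-|$. The lemma follows. □

**Theorem 1.** *LAYER is $c$-competitive, with $c$ given by (6).*

*Proof.* It meets all deadlines by Lemma 4. If $R^*\le1$, Lemmas 5 and 6 give $E(t)\le ct$ for all $t$. □

It remains to choose the parameters.

**Theorem 2.** *For every $\alpha>1$, $c^*(\alpha)\le\Gamma+e^2/4$. As $\alpha\to\infty$, $c^*(\alpha)\le\Gamma+O((5/6)^\alpha)$. Moreover, $c^*(2)<2.29$ and $c^*(3)<3.56$.*

*Proof.* Take $L=L_*$ and $\theta=0$. Then $c=\Gamma+\exp(\alpha(L_*-1-\ln L_*))$. For $\alpha\le2$, the exponent is at most $2(1-\ln2)$ by (4). For $\alpha\ge2$, put $x=1/(\alpha-1)\le1$. By (4), the exponent is at most $(1+x)(1-\frac{\ln(1+x)}{x})$. This is increasing in $x$, so it is again at most $2(1-\ln2)$.

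Next take $L=L_*$, $\theta=1/2$ and $v=2/3$. By (4), $\beta_0/L=1+O(\alpha^{-2})$. Thus $s_0\le5/6+O(\alpha^{-2})$ and $s_1^\alpha=O(e^{\alpha/2})$. Since $\gamma\ge v^{\alpha-1}$, we have $s_1^\alpha/\gamma=O((1.5\sqrt e)^\alpha)=o(\Gamma)$. For large $\alpha$, the maximum in (6) is therefore $\Gamma$, and $s_0^\alpha=O((5/6)^\alpha)$.

For the numerical bounds take $L=1.2$ and $v=0.7$, with $\theta$ as below. The last three columns are rounded up.

| $\alpha$ | $\theta$ | $s_0^\alpha$ | $\Gamma_L$ | $(s_1^\alpha-s_0^\alpha)/\gamma$ |
|---|---|---|---|---|
| 2 | 0.30 | 0.6771 | 1.6112 | 1.60 |
| 3 | 0.28 | 0.6552 | 2.9003 | 2.86 |

□

## 4 A Lower Bound

We first construct a random instance that wastes online energy. We then use many small copies of it to drain the battery.

**Lemma 7.** *For every $\Gamma'<\Gamma$ there is a random instance with windows in $[0,1)$ that has the following properties. Its minimum energy $\mathrm{OPT}$ always lies between two positive constants. Every online algorithm that completes it uses expected energy at least $\Gamma'\,\mathbb E[\mathrm{OPT}]$.*

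*Proof.* Fix $h>1$ close to 1 and an integer $n\ge1$. Put $\rho=\rho_*/h>1$ and $\lambda_i=\rho h^i$.

*The instance.* We describe a fluid that arrives in at most $n+1$ bursts. Burst $i$ starts at time $t_i$, with $t_0=0$, and has rate $\lambda_i$. Let $W(a,t)$ be the fluid arriving in $[a,t]$, let $dW$ be the arrival measure, and define
$$Y(t)=\sup_{0\le a<t}\frac{W(a,t)}{1-a},\qquad Z(t)=\sup_{0\le a<t}\frac{W(a,t)}{t-a}.$$
We set $Y(0)=0$ and $Z(t_i)=\lambda_i$. Then $Y$ is continuous and nondecreasing, and $Y\le Z=\lambda_i$ during burst $i$. If burst $i$ is still running at $t=t_i+u(1-t_i)$, then
$$u\lambda_i\le Y(t)\le Y(t_i)+u\lambda_i . \tag{10}$$

Burst $i<n$ ends when $Y$ reaches $h^i$. By (10), this happens before time 1. Burst $n$, if it occurs, lasts until time 1.

After burst $i<n$ ends, let $\zeta(t)$ be the value that $Z(t)$ would take if no more fluid arrived. This function is continuous and nonincreasing, and starts at $\lambda_i$. Given the past, choose $t_{i+1}$ so that, for $t$ from the end of the burst up to 1,
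$$\Pr[t_{i+1}>t]=\frac{\lambda_{i+1}^{\alpha-1}-\lambda_i^{\alpha-1}}{\lambda_{i+1}^{\alpha-1}-\zeta(t)^{\alpha-1}} .$$
If $t_{i+1}>1$, there are no further bursts.

During this wait, $\lambda_{i+1}^{\alpha-1}-Z(t)^{\alpha-1}$ is a constant multiple of $\mathbf 1[t_{i+1}>t]/\Pr[t_{i+1}>t]$, which is a martingale. During bursts $Z$ is constant. Hence $M=Z^{\alpha-1}$ is a bounded martingale on $[0,1]$.

For each burst, the instance has one job with release time $t_i$, deadline 1, and size $w_i$ equal to the fluid in the burst. This size is determined at time $t_i$. Since $w_0=1$ and speed $\lambda_n$ suffices, $1\le\mathrm{OPT}\le\lambda_n^\alpha$.

For a function $f(x)$, write
$$\langle f\rangle=\mathbb E\int Z^{\alpha-1}f(Z/Y)\,dW .$$

*The offline cost.* Let $J$ be the instance. Fix $\lambda>0$, and let $\tau$ be the last time in $[0,1]$ with $Y(\tau)\le\lambda$. The jobs released at or after any time $a$ have total size at most $W(a,1)\le\lambda(1-a)+W(\tau,1)$. All deadlines equal 1, so $X_J(\lambda)\le W(\tau,1)=\int\mathbf 1[Y>\lambda]\,dW$. Multiply by $\alpha(\alpha-1)\lambda^{\alpha-2}$ and integrate, using (1). This gives
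$$\mathbb E[\mathrm{OPT}]\le\alpha\,\mathbb E\int Y^{\alpha-1}dW=\alpha\langle x^{1-\alpha}\rangle. \tag{11}$$

*The online cost.* Let $f_i(t)\ge0$ be an adapted processing rate that vanishes before $t_i$. Suppose that its total $m_i=\int_0^1f_i$ is bounded and is determined at time $t_i$, with $m_i=0$ if burst $i$ does not occur. The martingale property gives
$$\mathbb E\int_0^1Mf_i\,dt=\mathbb E[M(1)m_i]=\mathbb E[\lambda_i^{\alpha-1}m_i]. \tag{12}$$
Apply this to each job of an online schedule with speed $s$. We get $\mathbb E\int Ms=\langle1\rangle$, and so by Hölder's inequality
$$\mathbb E\int s^\alpha\ \ge\ \langle1\rangle^\alpha\Big/\Big(\mathbb E\int_0^1Z^\alpha\Big)^{\alpha-1}. \tag{13}$$

We evaluate the denominator in two ways. Feed the bursts with $\lambda_i>\lambda$ to a first-in first-out queue of speed $\lambda$. The omitted bursts come first and have rate at most $\lambda$, so the backlog at time $t$ is $\max_{a\le t}(W(a,t)-\lambda(t-a))$. Apart from finitely many times, the queue is therefore busy exactly when $Z>\lambda$. Fluid entering at time $t$ is served by time 1 exactly when the backlog is at most $\lambda(1-t)$, that is, when $Y(t)\le\lambda$. Thus
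$$\lambda\,|\{Z>\lambda\}|=\int\mathbf 1[Y\le\lambda<Z]\,dW .$$
Multiplying by $\alpha\lambda^{\alpha-2}$ and integrating gives $\mathbb E\int Z^\alpha=\frac\alpha{\alpha-1}\langle1-x^{1-\alpha}\rangle$.

The amount of burst $i$ that the queue serves by time 1 is determined at $t_i$. So (12) also gives
$$\mathbb E\int_0^1M\lambda\,\mathbf 1[Z>\lambda]\,dt=\mathbb E\int M\,\mathbf 1[Y\le\lambda<Z]\,dW .$$
Dividing by $\lambda$, integrating, and comparing the two evaluations, we conclude that
$$\mathbb E\int_0^1Z^\alpha=\langle\ln x\rangle\qquad\text{and}\qquad\langle\varphi\rangle=0. \tag{14}$$

*The first and last bursts are negligible.* We examine the contributions to $\langle\varphi\rangle$ as $h\downarrow1$.

- In burst 0, $Y$ is uniform on $(0,1)$ under $dW$. The contribution is $\Phi=\rho^{\alpha-1}(\varphi(\rho)+1-\rho^{1-\alpha})$, which tends to $\rho_*^{\alpha-1}-1>0$. The contributions of this burst to $\langle1\rangle$, $\langle\ln x\rangle$ and $\langle x^{1-\alpha}\rangle$ stay bounded.

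- In a burst $i$ with $1\le i<n$, we have $Z/Y\in[\rho,\rho_*]$. So $-\kappa\le\varphi(Z/Y)\le0$, where $\kappa=\max_{[\rho,\rho_*]}|\varphi|\to0$. Let $S_i$ be the contribution of this burst to $\langle1\rangle$. It does not depend on $n>i$. Put $P_n=\sum_{1\le i<n}S_i$.

- In burst $n$, we have $Z/Y\in[1,\rho_*]$, so $\varphi(Z/Y)\le0$. Let $T_n$ be its contribution to $\langle1\rangle$. Since $Y(t_n)=\lambda_n/\rho_*<\lambda_n/e$, (10) gives $Y/Z\in[0.4,0.97]$ for $u\in[0.4,0.6]$. On this range $\varphi(Z/Y)$ is bounded away from zero. So the contribution to $\langle\varphi\rangle$ lies in $[-C_2T_n,-C_1T_n]$, where $C_1,C_2>0$ depend only on $\alpha$.

By (14),
$$C_1T_n\le\Phi\le\kappa P_n+C_2T_n\qquad\text{for all }n .$$
By (10), a nonfinal burst $n$ has size at least $(h^n-h^{n-1})(1-t_n)$, whereas a final one has size $\lambda_n(1-t_n)$. Hence $S_n\ge(1-1/h)T_n/\rho$.

For fixed $h$, it follows that either $P_n\to\infty$ or $T_n\to0$. In both cases we can choose $n$ with $P_n\ge\Phi/(2\kappa)$. With this choice, as $h\downarrow1$, $P_n$ tends to infinity while $T_n$ stays bounded. Consequently
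$$\langle\ln x\rangle/\langle1\rangle\to L_*,\qquad\langle x^{1-\alpha}\rangle/\langle1\rangle\to\rho_*^{1-\alpha}.$$
By (11), (13) and (14), the ratio of expected costs is at least a quantity that tends to $\rho_*^{\alpha-1}/(\alpha L_*^{\alpha-1})$. By (4), this limit is $\Gamma$. □

For the rest of the section, fix a $c$-competitive algorithm and give it rate $c$.

**Lemma 8.** *Let $J$ consist of jobs released before time $t$. Suppose that $J$ has a schedule that is feasible with rate 1, is idle on $[t,t+\xi)$ for some $\xi>0$, and has at least $D>0$ in its battery at all times from $t$ on. Then on input $J$ the algorithm satisfies $E(t)\le ct-\Gamma D$.*

*Proof.* Fix $0<\Gamma'<\Gamma$. By scaling time and work, the instance of Lemma 7 can be placed in any interval, with minimum energy in a range $[e_0,e_1]$. The ratio $e_1/e_0$ is fixed, and $e_1<D$ can be as small as we like.

Cut $[t,t+\xi)$ into $\lceil D/e_0\rceil$ slots. Release an independent copy in each successive slot, as long as the minimum energies of the previous copies sum to at most $D-e_1$. The final sum lies in $(D-e_1,D]$. Adding the optimal schedules of the copies to the given schedule shows that the whole input is feasible with rate 1. The algorithm must therefore complete it, with $E(t+\xi)\le c(t+\xi)$.

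Whether a copy is released depends only on the earlier copies. Conditioned on these, Lemma 7 applies to the energy that the algorithm spends on the new copy. Summing over the slots, as in Wald's identity [10], shows that the expected energy used in $[t,t+\xi)$ is at least $\Gamma'(D-e_1)$.

The copies do not affect $E(t)$, so $E(t)+\Gamma'(D-e_1)\le c(t+\xi)$. Let $e_1,\xi\to0$ and $\Gamma'\to\Gamma$. □

**Theorem 3.** *For every $\alpha>1$,*
$$c^*(\alpha)\ge\Gamma+2^{-\alpha}(1+2^\alpha\Gamma)^{-\alpha/(\alpha-1)} .$$
*In particular, $c^*(\alpha)\ge\Gamma+\Omega(11^{-\alpha})$ as $\alpha\to\infty$.*

*Proof.* Write $c=\Gamma+\eta$. Lemma 8 with $J=\emptyset$ and $D=t$ gives $\eta\ge0$. Let $w_*=(1+2^\alpha\Gamma)^{-1/(\alpha-1)}$. Consider a single job with size $w<w_*$ and window $[0,1)$.

One offline schedule waits until time $1-w$ and then runs at speed 1. For $0<t<1-w$, Lemma 8 with $D=t$ gives $E(t)\le\eta t$. By Hölder's inequality, the algorithm does at most $\eta^{1/\alpha}$ work before time $1-w$.

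Another offline schedule runs at speed $w$ throughout the window. Lemma 8 with $t=1$ and $D=1-w^\alpha$ gives $E(1)\le\eta+\Gamma w^\alpha$.

Suppose that $\eta\le(w/2)^\alpha$. Then the algorithm does at least $w/2$ work in the last $w$ time units, which costs at least $2^{-\alpha}w$. So $2^{-\alpha}w\le(2^{-\alpha}+\Gamma)w^\alpha$, contradicting $w<w_*$. Letting $w\uparrow w_*$ gives $\eta\ge(w_*/2)^\alpha$. By (4), $w_*/2\to1/(4e)>1/11$. □

## 5 Scheduling Without Knowing the Recharge Rate

We now give an algorithm whose speed, like that of BKP, depends only on the jobs. It replaces the fixed threshold of Section 3 by one that grows with the input.

Fix $\epsilon\in(0,1]$ and put
$$K=1+1/\epsilon,\qquad N=\lceil\log_{5/4}K\rceil,\qquad\delta=(10K)^{-N}.$$
Let $R_t\le R^*$ be the least feasible rate for the jobs released by time $t$. Set
$$b(t)=(KR_t)^{1/\alpha},\qquad B(t)=e^{1-\delta}b(t).$$
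These are nondecreasing, right-continuous step functions that are known online.

**The algorithm BLIND.** Job $j$ is *short* if $d_j\le(1+\epsilon)r_j$. For a short job, let $N_j$ be the set of earlier jobs with deadline at most $(1+\epsilon)r_j$, and define a measure $\nu_j$ by $\nu_j(\lambda,\infty)=\Delta_j(N_j,\lambda)$. For all other jobs put $\nu_j=0$.

Each server $\lambda>0$ receives $\nu_j(\lambda/e,\lambda]$ work from job $j$, and keeps running until its work is done, regardless of deadlines. Call $\lambda$ *on* at time $t$ if $\lambda\le B(t)$ or server $\lambda$ is busy. BLIND runs EDF on all jobs, at speed $s(t)=|\{\lambda:\lambda\text{ is on at }t\}|$.

**Lemma 9.** *BLIND satisfies $E(t)\le\big((1+\epsilon)\Gamma_1+Ke^{(1-\delta)\alpha}\big)R^*t$ for all $t$.*

*Proof.* As in Lemma 5, (2) and (3) give
$$E(t)\le B(t)^\alpha t+\Gamma_1\sum_{r_j\le t}\int\alpha x^{\alpha-1}d\nu_j(x).$$
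Let $J$ be the set of jobs released by $t$ with deadline at most $(1+\epsilon)t$. Every short job $j$ in the sum belongs to $J$, and $N_j$ consists of predecessors of $j$ in $J$. By Lemma 1, the tail of $\nu_j$ is at most the tail of the level measure of $j$ in the instance $J$. By Lemma 2(b), the sum is at most the minimum energy of $J$, which is at most $R^*(1+\epsilon)t$. □

**Lemma 10.** *BLIND meets all deadlines.*

*Proof.* Fix $[a,z)$, and let $J$ be the set of jobs with windows in it. We show that $\int_a^zs\ge\sum_{j\in J}w_j$. Put $m=z/(1+\epsilon)$, so that $z-m=z/K$.

Let $\mu_j$ be the level measures of the instance $J$. Let $\hat\mu_j$ be the measure whose tail is the maximum of the tails of $\mu_j$ and $\nu_j$. It has mass $w_j$. By Lemma 2(a),
$$\sum_{j\in J,\ r_j\ge u}\hat\mu_j(0,\lambda]\le\lambda(z-u)\qquad(a\le u\le z). \tag{15}$$

*Comparing the measures.* If $r_j\ge m$, then $j$ is short and $N_j$ contains all its predecessors in $J$. By Lemma 1, $\hat\mu_j=\nu_j$.

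For every $j\in J$, we claim that $\hat\mu_j$ and $\nu_j$ agree on $(b(r_j),\infty)$. Let $t=r_j$ and $\lambda\ge b(t)$. Let $P$ be the set of predecessors of $j$ in $J$, and let $H=\{y_{P\cup\{j\}}>\lambda\}$. By Lemma 3, $H\subseteq[0,z')$ for some $z'\ge t$ with $\lambda^\alpha(z'-t)\le R_tz'$. Since $\lambda^\alpha\ge KR_t$, this gives $z'\le(1+\epsilon)t$.

By (1), deleting the jobs with deadline beyond $(1+\epsilon)t$ therefore leaves $X_{P\cup\{j\}}(\lambda)$ unchanged. It also cannot increase $X_P(\lambda)$. So $\Delta_j(P,\lambda)=0$ if $j$ is not short. If $j$ is short, then $\Delta_j(P,\lambda)\le\Delta_j(P\cap N_j,\lambda)\le\Delta_j(N_j,\lambda)$. This proves the claim.

*Charging work to servers.* Define
$$c_j(\lambda)=\begin{cases}\hat\mu_j(\lambda/e,\lambda]&\text{if }r_j\ge m\text{ or }\lambda\le B(r_j),\\ \hat\mu_j(\max\{\lambda/e,b(r_j)\},\lambda]&\text{otherwise.}\end{cases}$$
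By the comparison above, if $\lambda>B(r_j)$ then server $\lambda$ receives at least $c_j(\lambda)$ work from $j$. Moreover, $\int c_j(\lambda)\,d\lambda/\lambda$ equals $w_j$ if $r_j\ge m$. Otherwise it is at least $(1-\delta)w_j$, because $\ln(B/b)=1-\delta$.

Let $\tau(\lambda)$ be the time in $[a,z)$ for which $\lambda$ is on. We claim that
$$\mathrm{slack}(\lambda):=\tau(\lambda)-\frac1\lambda\sum_{j\in J}c_j(\lambda)\ge0 .$$
Let $u$ be the supremum of the times in $[a,z)$ at which $\lambda$ is off, or $u=a$ if there are none. If $r_j<u$, then $\lambda>B(r_j)$, and server $\lambda$ performs its work from $j$ within $[a,u]$. The remaining jobs charge at most $\lambda(z-u)$ by (15), and $\lambda$ is on throughout $(u,z)$. This proves the claim.

Integrating over $\lambda$, we get
$$\int_a^zs\ \ge\ \sum_{j\in J}w_j-\delta\sum_{j\in J,\ r_j<m}w_j+\int_0^\infty\mathrm{slack}. \tag{16}$$
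If no job of $J$ is released before $m$, we are done. So assume that $a<m$ and $B(m)>0$.

The jobs of $J$ released by any time $t$ can be completed within $[0,z)$ using energy at most $R_tz$. Hence
$$\sum_{j\in J,\ r_j\le t}w_j\le R_t^{1/\alpha}z\le B(t)z. \tag{17}$$
By (16) and (17), it suffices to find total slack at least $\delta B(m)z$.

*Finding the slack.* For $0\le i\le N$, let $\sigma_i=B(m)(10K)^{-i}$. Let $u_i$ be the first time at or after $a$ with $B(u_i)\ge\sigma_i$, and put $\ell_i=z-u_i$. All $\ell_i$ lie in $[z/K,z]$. By the choice of $N$, some $i<N$ satisfies $\ell_{i+1}\le\frac54\ell_i$.

Every $\lambda\le\sigma_i$ has $\tau(\lambda)\ge\ell_i$. The contribution of job $j$ to $\int_0^{\sigma_i}\sum_jc_j(\lambda)\,d\lambda/\lambda$ is at most $\int f\,d\hat\mu_j$, where
$$f(x)=\min\{1,(\ln(\sigma_i/x))_+\}.$$
By (17), the jobs released before $u_{i+1}$ contribute at most $\sigma_{i+1}z$. The function $f$ is nonincreasing and has integral $(1-1/e)\sigma_i$. So by (15), the other jobs contribute at most $(1-1/e)\sigma_i\ell_{i+1}$.

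Since $\frac54(1-1/e)<\frac45$, we conclude that
$$\int_0^{\sigma_i}\mathrm{slack}\ \ge\ \frac{\sigma_i\ell_i}5-\sigma_{i+1}z\ \ge\ \sigma_{i+1}z\ \ge\ \delta B(m)z .\qquad\square$$

**Theorem 4.** *For every $\alpha>1$ and $\epsilon\in(0,1]$, BLIND is $\big((1+\epsilon)\Gamma_1+Ke^{(1-\delta)\alpha}\big)$-competitive without knowing its recharge rate. For $\epsilon=1$, this ratio is less than $3e^\alpha$. For a suitable $\epsilon=\epsilon(\alpha)$, it is $(1+o(1))e^{\alpha-1}/\alpha$ as $\alpha\to\infty$, which is optimal up to the factor $1+o(1)$.*

*Proof.* The ratio follows from Lemmas 9 and 10. For $\epsilon=1$, use $K=2$ and $\Gamma_1\le e^{\alpha-1}$.

For each fixed $\epsilon$, we have $Ke^{(1-\delta)\alpha}=o(e^\alpha/\alpha)$. Also $\Gamma_1\sim e^{\alpha-1}/\alpha$ by (4). It therefore suffices to let $\epsilon$ tend to zero slowly enough. Optimality follows from Theorem 3 and (4). □
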